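# The Price of Order Preservation in Multi-Output Distributional Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

For a model with one output, the optimal post-processor for distributional parity preserves the order of individuals within each group. With several outputs, transport to the Wasserstein barycenter loses this property: an applicant who scores higher on every output can be rejected in favor of a weaker member of the same group. We ask how much it costs to forbid such reversals. Without an order constraint, removing an amount $u$ of unfairness costs squared error $u$. With it, we show that the worst-case error for outputs in $[0,1]^k$ is of order exactly $u^{3/7}$ for $k=2$ and $u^{7/17}$ for $k=3$. For larger $k$ we determine the exponent to within $0.003$, and we prove that the best exponent valid in all dimensions is exactly $2/5$. The same rates hold if only a fixed fraction of the unfairness must be removed. The upper bound comes from an explicit randomized post-processor that attains exact parity for arbitrary distributions. Randomization is necessary: with deterministic order-preserving maps, the error of exact parity need not tend to zero with $u$.

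## 1 Introduction

A multi-output model is often released before anyone knows how its outputs will be used. Li et al. (2025) give the example of college admission, where each college applies its own weights or thresholds to several predicted probabilities. They therefore require the joint distribution of the outputs to be the same in all groups. They show that the least squared error is attained by transporting each group to the Wasserstein barycenter, and that this error equals the unfairness $\mathcal U(f^*)$ of the original model $f^*$.

The rules in this example are monotone: a higher score never hurts. Post-processing can destroy that property. Consider two groups of equal size with centered Gaussian outputs, unit variances, and correlations $r$ and $-r$, where $0<r<1$. Their barycenter is isotropic. The transport map of the first group is thus a positive multiple of $\Sigma^{-1/2}$, where $\Sigma$ is its covariance matrix, and has negative off-diagonal entries. An applicant who is much better than another on the first output and slightly better on the second ends up worse on the second. A threshold on that output can then admit only the weaker applicant.

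Repairing each output separately avoids such reversals, but does nothing in this example. A constant prediction is fair and has no reversals, but discards the model. This leads to our question: *if a model is nearly fair, can it be made fair by a small change that preserves the order within each group, and how small can the change be?* Our contributions are as follows.

- We construct an order-preserving post-processor with exact distributional parity and error $O(\mathcal U(f^*)^{\gamma(2^k-1)})$, where $\gamma(n)=2n/(5n-1)$. It needs no assumption on the distributions in $[0,1]^k$.
- We prove a lower bound with exponent $\gamma(4k-5)$ for every order-preserving post-processor that removes a fixed fraction of the unfairness. The two exponents agree for $k=2,3$, and both tend to $2/5$.
- We show that deterministic post-processors admit no such guarantee, and that a polynomial loss remains even for nearly uniform densities.

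## 2 Related work

The barycenter solution for one output is due to Chzhen et al. (2020) and Le Gouic et al. (2020). It was preceded by the rank-preserving repair of Feldman et al. (2015). Chzhen & Schreuder (2022) derive the full trade-off between error and unfairness and note that their solutions preserve order within groups. Gaucher et al. (2023) connect this to the rational ordering of Lipton et al. (2018). Divol & Gaucher (2024) show that order preservation fails for one output when the group is unknown at prediction time. Here the group is known, and the obstruction comes from the dimension.

For several outputs, Hu et al. (2023) repair each coordinate, which preserves order but only equalizes marginals. Li et al. (2025), whose setting we adopt, obtain joint parity without an order constraint. Cole & Williamson (2019) and Wang & Gupta (2020) advocate monotonicity in the input features as a fairness requirement. Orders also appear in optimal transport as constraints on the displacement (Nutz & Wang, 2020) or on the marginals (Kim & Ruan, 2021). Our constraint instead compares the destinations of different source points. We know of no earlier bound on the error of joint parity under this constraint.

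We use the classical theory of stochastically monotone kernels (Strassen, 1965; Kamae et al., 1977) and tensor Haar expansions. One step borrows the idea behind the non-signalling boxes of Popescu & Rohrlich (1994): a correlation can depend on all inputs while the marginals reveal nothing about it.

## 3 Preliminaries

Let $S\in[m]$ be the sensitive attribute, with $m\ge2$, $p_s=\mathbb P(S=s)>0$ and $p_{\min}=\min_sp_s$. The model $f^*(X,S)$ takes values in $[0,1]^k$ and has law $\nu_s$ given $S=s$. Below, $x,y,z$ denote outputs and $\|\cdot\|$ is the Euclidean norm. The constants $c,C>0$ depend only on $k$ and may change from line to line.

### 3.1 Distributional Parity

A *post-processor* is a family of Markov kernels $K_s$ on $[0,1]^k$. It releases $f(X,S)\sim K_S(f^*(X,S),\cdot)$, whose law in group $s$ is $\nu_sK_s$. Following Chzhen & Schreuder (2022) and Li et al. (2025), its error and unfairness are
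$$
\mathcal R(f)=\mathbb E\|f(X,S)-f^*(X,S)\|^2,\qquad 
\mathcal U(f)=\min_\nu\sum_s p_s\mathcal W_2^2(\nu_sK_s,\nu),
$$
where $\mathcal W_2$ is the Wasserstein-2 distance. Distributional parity means $\mathcal U(f)=0$. When the $\nu_s$ have densities, these works show that
$$
\min\{\mathcal R(f):\mathcal U(f)\le\alpha\,\mathcal U(f^*)\}=(1-\sqrt\alpha)^2\,\mathcal U(f^*).\tag{1}
$$

### 3.2 Order Preservation

Write $x\le x'$ for the coordinatewise order. For measures of equal mass, write $\mu\preceq\mu'$ if $\int\phi\,d\mu\le\int\phi\,d\mu'$ for every bounded measurable nondecreasing $\phi$.

**Definition 1.** A kernel $K$ is *monotone* if $x\le x'$ implies $K(x,\cdot)\preceq K(x',\cdot)$. A post-processor is *order-preserving* if every $K_s$ is monotone.

Thus, under every monotone decision rule, an individual is at least as likely to be accepted as any member of the same group whom they dominate. Constant kernels are monotone, as are mixtures and compositions of monotone kernels. Allowing outputs in $\mathbb R^k$ would change nothing, because clipping to the cube is monotone and increases neither $\mathcal R$ nor $\mathcal U$.

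For fixed weights $p_s$, the worst-case error of order-preserving post-processing is
$$
\mathcal E_{k,\alpha}(u)=\sup_{(\nu_s):\ \mathcal U(f^*)\le u}\ \inf\{\mathcal R(f): f\text{ is order-preserving},\ \mathcal U(f)\le\alpha\,\mathcal U(f^*)\}.
$$

## 4 The Price of Order Preservation

For $k=1$ the minimizer in (1) is a nondecreasing map, so order preservation is free. Our main result describes the case $k\ge2$. All proofs are in Appendix A.

**Theorem 1.** *Let $k\ge2$ and $\gamma(n)=2n/(5n-1)$.*

*(a) For all laws $\nu_1,\dots,\nu_m$ on $[0,1]^k$, there is an order-preserving post-processor with $\mathcal U(f)=0$ and*
$$
\mathcal R(f)\le C\,\big(\mathcal U(f^*)/p_{\min}\big)^{\gamma(2^k-1)}.
$$

*(b) For every $\alpha\in[0,1)$ and $0<u\le u_0(k,\alpha)$, there are laws with bounded densities and $\mathcal U(f^*)\le u$ such that every order-preserving post-processor with $\mathcal U(f)\le\alpha\,\mathcal U(f^*)$ has*
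$$
\mathcal R(f)\ge c\,p_{\min}(1-\sqrt\alpha)^2\,u^{\gamma(4k-5)}.
$$

The numbers $2^k-1$ and $4k-5$ agree for $k=2,3$, and $\gamma(n)$ decreases to $2/5$. This gives the following.

**Corollary 1.** *Fix the weights and $\alpha\in[0,1)$. As $u\to0$,*
$$
\mathcal E_{2,\alpha}(u)=\Theta(u^{3/7}),\qquad \mathcal E_{3,\alpha}(u)=\Theta(u^{7/17}).
$$
*The bound $\mathcal E_{k,\alpha}(u)=O(u^{t})$ holds for every $k\ge2$ if and only if $t\le2/5$.*

For $k\ge4$ the exponents in Theorem 1 do not match, although they differ by less than $0.003$. Part (b) applies even when $\alpha=0.99$. In two and three dimensions, removing one percent of the unfairness therefore has the same worst-case order of cost as removing all of it.

The post-processor in part (a) is randomized, and this cannot be avoided.

**Proposition 1.** *Let $k\ge2$. For every $u>0$ there are laws with bounded densities and $\mathcal U(f^*)\le u$ such that every deterministic order-preserving post-processor with $\mathcal U(f)=0$ has $\mathcal R(f)\ge p_{\min}/20000$.*

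## 5 Order-Preserving Post-Processing

The construction has three steps. We first round to a grid of spacing $\delta$ and describe the difference between groups by flows along grid edges. We then realize, by a monotone kernel, the flows that move at most a fraction $a$ of the local mass. Finally, we remove the remaining difference by redrawing a fraction $O(u/(a\delta^2))$ of the outputs.

The total error is $O(\delta^2)$ when $u=a\delta^4$. The choice $a=\delta$ would give the exponent $2/5$. The main work is to allow $a$ of order $\delta^{1-1/(2^k-1)}$.

Fix a power of two $\rho\ge2$ and set
$$
\ell_0=1,\qquad \ell_{r+1}=\rho\,\ell_r^2,\qquad N=\ell_k=\rho^{2^k-1},\qquad \mathcal G=\{0,\dots,N-1\}^k .
$$
Measures on $\mathcal G$ are row vectors and kernels are matrices. Let $U_i$ be the kernel that replaces $x_i$ by $\min(x_i+1,N-1)$, and let $D_i=U_i-I$. For a function $\phi$, we write $\phi\mu$ for the signed measure with masses $\phi(x)\mu(x)$.

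### 5.1 Rounding to a Grid

Let $\zeta$ have independent coordinates with density $\frac12e^{-|t|}$. Let $Q(z,\cdot)$ be the law of $\lfloor Nz+\zeta\rfloor$ clipped to $\mathcal G$. This kernel is monotone, and its output $x$ satisfies $\mathbb E\|x/N-z\|^2\le C/N^2$.

**Lemma 1.** *Let $\nu,\nu'$ be laws on $[0,1]^k$, let $\mu=\nu Q$, and let $a\in(0,1]$. There are functions $\phi_i$ and a signed measure $\xi$ such that*
$$
\nu'Q-\mu=\sum_{i=1}^k(\phi_i\mu)D_i+\xi,\qquad |\phi_i|\le Ca,\qquad \|\xi\|_1\le CN^2\,\mathcal W_2^2(\nu,\nu')/a .
$$

### 5.2 A Multiscale Decomposition

For a power of two $t\le N$, partition $\{0,\dots,N-1\}$ into consecutive intervals of length $t$. Let $E_j^t$ be the kernel that resamples coordinate $j$ uniformly within its interval. For $t\ge2$, let $\chi^t$ equal $+1$ on the left half of each interval and $-1$ on the right half.

A *type* $\beta=(i,J,(t_j)_{j\in J})$ consists of a direction $i\in[k]$, a set $J\subseteq[k]\setminus\{i\}$, and *sides* $t_j\ge2$ that are powers of two. Put
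$$
J^c=[k]\setminus(J\cup\{i\}),\qquad M_\beta=\max(\{1\}\cup\{t_j:j\in J\}),\qquad L_\beta=\rho\,\ell_{|J|}M_\beta .
$$
The $k$ types with $J=\emptyset$ are *roots*. A *child* of $\beta$ is obtained by adding a nonempty subset of $J^c$ to $J$, with all new sides at most $L_\beta$. Let $\mathcal B$ consist of the roots and their descendants.

**Lemma 2.** *Every $\beta\in\mathcal B$ has $M_\beta\le L_\beta\le N$, and $\sum_{\beta\in\mathcal B}M_\beta/\ell_{|J|}\le C$.*

The *cells* of $\beta$ are the dyadic boxes with side $1$ in direction $i$, side $t_j$ in each direction $j\in J$, and side $L_\beta$ in the other directions. Define
$$
E_\beta=\prod_{j\in J}E_j^{t_j},\qquad \chi_\beta(y)=\prod_{j\in J}\chi^{t_j}(y_j),\qquad H_\beta(x,y)=E_\beta(x,y)\chi_\beta(y).
$$
A *correction of size $b$* is a matrix
$$
P=\sum_{\beta\in\mathcal B}\operatorname{diag}(\theta_\beta)\,H_\beta D_{i(\beta)},
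$$
where $i(\beta)$ is the direction of $\beta$, each function $\theta_\beta$ is constant on the cells of $\beta$, and $|\theta_\beta|\le b$.

**Lemma 3.** *Let $\mu$ be a law on $\mathcal G$ and let $|\phi_i|\le b$ for all $i$. Then $\sum_i(\phi_i\mu)D_i=\mu P$ for a correction $P$ of size $Cb$.*

### 5.3 Restoring the Order

The matrix $I+P$ need not be monotone or even nonnegative. A single kernel repairs both defects for all small corrections. Since it is the same for every group, it does not undo parity.

**Lemma 4.** *There is a Markov kernel $\Gamma$ on $\mathcal G$ such that, for every correction $P$ of size $c\rho/N$, the matrix $(I+P)\Gamma$ is a monotone Markov kernel. Its mean squared displacement from every starting point is at most $3k$.*

> **Algorithm 1: Order-preserving post-processing**
>
> **Input:** laws $\nu_1,\dots,\nu_m$, a reference law $\nu_0$ on $[0,1]^k$, a power of two $\rho\ge2$, and an output $z$ from group $s$.
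>
> 1. For each group $t$, apply Lemma 1 to $(\nu_t,\nu_0)$ and then Lemma 3 to obtain a correction $P_t$. Use $a=c'\rho/N$, with $c'=c'(k)$ small enough for Lemma 4 to apply.
> 2. Compute $\lambda_t=\nu_tQ(I+P_t)\Gamma$ and the pointwise maximum $\bar\lambda=\max_t\lambda_t$. Let $1+\varepsilon$ be its total mass.
> 3. With probability $1/(1+\varepsilon)$, draw $y$ from $\big(Q(I+P_s)\Gamma\big)(z,\cdot)$. Otherwise draw $y$ from $(\bar\lambda-\lambda_s)/\varepsilon$.
>
> **Output:** $y/N$.

**Remark.** Theorem 1(a) takes $\nu_0$ to be a barycenter. Any constant-factor approximation, such as the one of von Lindheim (2023) used by Li et al. (2025), gives the same rate.

## 6 Hard Instances

The lower bound uses two features of monotone kernels. First, heavy mass near the boundary of the cube limits how far a light interior region can move. Second, a kernel that moves points little cannot oscillate much along an increasing chain.

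Fix a smooth $\omega:\mathbb R\to[0,1]$ that is supported in $(-\frac12,\frac12)$ and equals $1$ on $[-\frac14,\frac14]$. When $1/(2h)$ is an even integer, define the alternating profile
$$
g^{h}(t)=\sum_{q=1}^{1/(2h)}(-1)^q\,\omega\big((t-z_q^h)/h\big),\qquad z_q^h=\tfrac14+(q-\tfrac12)h .
$$
In this section $\rho$ is a large even integer, and
$$
\delta=\rho^{-(4k-5)},\qquad a=\rho\delta,\qquad w=\delta^2/a,\qquad h_j=\rho^{-2(k+j-2)}\quad(1\le j<k).
$$
These scales satisfy
$$
\delta^2/h_1^2=a,\qquad h_{j-1}/h_j=a^2/\delta^2\quad(2\le j<k),\qquad h_{k-1}=a.\tag{2}
$$

For $j<k$, let $g_j=g^{h_j}$, and let $\pi_j$ be uniform on the points within $h_j/8$ of some $z_q^{h_j}$. Let $g_k(t)=\omega((t-\frac12)/\delta)$, and let $\pi_k$ be uniform on $[\frac{1-\delta}2,\frac{1+\delta}2]$. Set $g(x)=\prod_jg_j(x_j)$ and $\pi=\bigotimes_j\pi_j$.

Let $\sigma_j^+$ be the product law with $x_j\sim\pi_j$ and all other coordinates uniform on $[\frac78,1]$. Define $\sigma_j^-$ likewise with $[0,\frac18]$, and let $\sigma$ be the average of these $2k$ laws. The instance is
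$$
\nu_2=\dots=\nu_m=(1-w)\sigma+w\pi,\qquad \nu_1=(\mathrm{Id}+a\delta^2\nabla g)_\#\nu_2 .\tag{3}
$$
The means of $g$ under $\nu_1$ and $\nu_2$ differ by order $wa$. The next lemma shows that an inexpensive monotone kernel cannot close this gap. We write $\mathbb E_x$ for expectation over $Y\sim K(x,\cdot)$, and $Kg(x)=\mathbb E_xg(Y)$.

**Lemma 5.** *Let $K$ be monotone and $\int\mathbb E_x\|Y-x\|^2d\sigma\le\kappa^2\delta^2$, where $0<\kappa\le1$. Then*
$$
\int\mathbb E_x\|Y-x\|^2d\pi\le2k\kappa^2\delta^2\qquad\text{and}\qquad\Big|\int(Kg-g)\,d\pi\Big|\le C\kappa a .
$$

The laws in (3) have irregular supports. A polynomial loss also occurs for very regular laws.

**Proposition 2.** *Let $k\ge2$. For all small $u>0$ there are laws with densities $1+O(u^{1/3})$ on the whole cube and $\mathcal U(f^*)\le u$ such that every order-preserving post-processor with $\mathcal U(f)=0$ has $\mathcal R(f)\ge c\,p_{\min}u^{2/3}$.*

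## 7 Conclusion and Discussion

Joint distributional parity is compatible with order preservation, at an error that vanishes with the initial unfairness. For two or more outputs, however, this requires randomization, and the linear law (1) is replaced in the worst case by a power between $2/5$ and $3/7$.

The exact exponent remains open for $k\ge4$, and also for densities bounded above and below. Our results concern known distributions, and we have not optimized the dependence on $k$ or $p_{\min}$. Algorithm 1 uses a full grid, so it is suited only to a small number of outputs.

### Broader Impact Statement

Definition 1 orders probabilities of acceptance. It does not rule out a reversal in a particular random draw, and monotone kernels on a partial order need not be mixtures of monotone maps (Fill & Machida, 2001). Our lower bounds also apply to the stronger requirement that no reversal ever occurs.

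## A Proofs

We use the following standard fact (Strassen, 1965; Kamae et al., 1977). If $\mu_1\preceq\dots\preceq\mu_q$ are laws on $[0,1]^k$, then there are random vectors $Y^1\le\dots\le Y^q$ on one probability space with these laws.

### A.1 Proof of Lemma 1

For $z\in\mathbb R^k$, let $q_z$ be the law of $\lfloor z+\zeta\rfloor$ clipped to $\mathcal G$. The form of the noise density gives $q_{z'}\le e^{\|z-z'\|_1}q_z$.

In one dimension and for $x\le N-2$, the probability that the output exceeds $x$ has derivative $\frac12e^{-|x+1-z|}$ in $z$. This is at most $3q_z(x)$, since the noise density varies by a factor at most $e$ on a unit interval. Taking products over coordinates gives
$$
\partial_{z_i}q_z=\tau_{i,z}D_i\quad\text{for measures }0\le\tau_{i,z}\le3q_z .
$$
In particular, $\|q_{z'}-q_z\|_1\le C\|z'-z\|$.

Let $(Z/N,Z'/N)$ be an optimal coupling of $\nu$ and $\nu'$, and let $V=Z'-Z$. Define
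$$
\phi_i\mu=\mathbb E\Big[\mathbf 1_{\|V\|\le a}\,V_i\int_0^1\tau_{i,Z+tV}\,dt\Big],\qquad \xi=\mathbb E\big[\mathbf 1_{\|V\|>a}\,(q_{Z'}-q_Z)\big].
$$
The claimed identity is the fundamental theorem of calculus. The first measure is bounded in absolute value by $3ae^{\sqrt k}\,\mathbb Eq_Z=Ca\mu$. For the second, $\|\xi\|_1\le C\,\mathbb E[\|V\|\mathbf 1_{\|V\|>a}]\le C\,\mathbb E\|V\|^2/a$. ∎

### A.2 Proof of Lemma 2

List the sides of $\beta$ as $t_{(1)},\dots,t_{(r)}$ in the order in which they were added, breaking ties arbitrarily. Put $M_q=\max(1,t_{(1)},\dots,t_{(q)})$ and $v_q=M_q/\ell_q$.

Since $\ell_qM_q$ is nondecreasing in $q$, the definition of a child gives $M_{q+1}\le\rho\ell_qM_q$. Hence $v_{q+1}\le v_q\le v_0=1$. It follows that $t_{(q)}\le\ell_q$ and $M_\beta\le L_\beta\le\ell_{r+1}\le N$.

If $M_q=t_{(q)}$, then $v_q=t_{(q)}/\ell_q$. Otherwise $M_q=M_{q-1}\le\ell_{q-1}\le\ell_q^{1/2}$. In both cases $v_r\le v_q\le(t_{(q)}/\ell_q)^{1/2}$. For $r\ge1$ this yields
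$$
M_\beta/\ell_r\le\prod_{q=1}^r(t_{(q)}/\ell_q)^{1/(2r)} .
$$
The sum over powers of two $t_{(q)}\le\ell_q$ is a product of convergent geometric series. There are at most $C$ choices of the direction and of the ordered set $J$. ∎

### A.3 Proof of Lemma 3

We claim that for every $\beta\in\mathcal B$ and every function with $|\phi|\le b$,
$$
(\phi\mu)H_\beta=(\theta\mu)H_\beta+\sum_{\beta'\text{ child of }\beta}(\phi_{\beta'}\mu)H_{\beta'},\tag{4}
$$
where $\theta$ is constant on the cells of $\beta$, $|\theta|\le b$, and $|\phi_{\beta'}|\le2b$.

Let $\theta$ be the $\mu$-average of $\phi$ on each cell, taken to be zero on null cells. Put $\psi=\phi-\theta$ and $\Pi=\prod_{j\in J^c}E_j^{L_\beta}$. Row $x$ of $H_\beta\Pi$ depends only on the cell of $x$, and $\psi\mu$ gives every cell total mass zero. Hence $(\psi\mu)H_\beta=(\psi\mu)H_\beta(I-\Pi)$.

With $\Delta_j^t=E_j^{t/2}-E_j^t$, we have $E_j^{L_\beta}=I-\sum_{2\le t\le L_\beta}\Delta_j^t$, where $t$ runs over powers of two. Therefore
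$$
I-\Pi=\sum_{\emptyset\ne T\subseteq J^c}(-1)^{|T|+1}\sum_{(t_j)_{j\in T}:\ 2\le t_j\le L_\beta}\ \prod_{j\in T}\Delta_j^{t_j}.
$$
The terms correspond to the children $\beta'$ of $\beta$. Now $\Delta_j^t(x,y)=\chi^t(x_j)E_j^t(x,y)\chi^t(y_j)$, and the factors act on different coordinates. So
$$
\Big(H_\beta\prod_{j\in T}\Delta_j^{t_j}\Big)(x,y)=\Big(\prod_{j\in T}\chi^{t_j}(x_j)\Big)H_{\beta'}(x,y).
$$
This proves (4), with $\phi_{\beta'}(x)=(-1)^{|T|+1}\psi(x)\prod_{j\in T}\chi^{t_j}(x_j)$. When $J^c=\emptyset$, we have $\Pi=I$ and there is no remainder.

Apply (4) to $\phi_i$ at the root of direction $i$, where $H_\beta=I$, and then recursively to all children. The recursion has depth less than $k$. Each type is reached by at most $k^k$ paths, since a path is determined by an ordered partition of $J$. Thus $\phi_i\mu=\sum_{\beta:\,i(\beta)=i}(\theta_\beta\mu)H_\beta$ with $|\theta_\beta|\le(2k)^kb$. Multiply by $D_i$ and sum over $i$. ∎

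### A.4 Proof of Lemma 4

**One type.** Fix $\beta$ with direction $i$, and a function $\theta$ that is constant on its cells with $|\theta|\le\frac12$. Let
$$
F=E_\beta(I+\tfrac12D_i)+\operatorname{diag}(\theta)H_\beta D_i .
$$
This is a Markov kernel. It draws $y\sim E_\beta(x,\cdot)$ and then applies $U_i$ with probability $\frac12+\theta(x)\chi_\beta(y)$.

Let $\underline x$ be obtained from $x$ by moving each coordinate $j\in J$ to the bottom of its interval of length $t_j$. Let $\overline x$ be obtained by moving these coordinates to the top and applying $U_i$. Both are nondecreasing functions of $x$, and $F(x,\cdot)$ is supported between them. Put $R_\beta=kN/L_\beta$ and $b(x)=\sum_{j\in J^c}\lfloor x_j/L_\beta\rfloor\le R_\beta-1$. Define
$$
B_\beta^\theta(x,\cdot)=F(x,\cdot)+b(x)\,\delta_{\overline x}+(R_\beta-1-b(x))\,\delta_{\underline x}.
$$
Each row is nonnegative, has mass $R_\beta$, and is supported within distance $\sqrt kM_\beta$ of $x$.

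We show that $B_\beta^\theta$ is monotone. It suffices to compare neighbors $x$ and $x'=x+e_j$ in $\mathcal G$. In the first three cases below $b(x')=b(x)$, so we only need $F(x,\cdot)\preceq F(x',\cdot)$.

1. Suppose $j=i$. Use the same resampled coordinates for both points. The $i$-th output from $x$ is at most $x_i+1$, and that from $x'$ is at least $x_i+1$.
2. Suppose $j\in J$. If the points share a cell, the rows of $F$ are equal. Otherwise the $j$-th output from $x$ is always below that from $x'$. The other outputs have the same joint law under both rows, because $\chi_\beta$ averages to zero over $y_j$. Couple them to be equal.
3. Suppose $j\in J^c$ and the points share a cell. Then $F(x',\cdot)$ is the translate of $F(x,\cdot)$ by $e_j$.
4. Suppose $j\in J^c$ and the cells differ, so that $b(x')=b(x)+1$. We have $F(x,\cdot)\preceq\delta_{\overline{x'}}$ and $\delta_{\underline x}\preceq F(x',\cdot)$. Match the remaining mass at $\overline x$ with $\overline{x'}$, and that at $\underline x$ with $\underline{x'}$.

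**All types.** Let $\eta=c_1\rho/N$. By Lemma 2 we can choose $c_1=c_1(k)$ so that
$$
\eta\sum_\beta R_\beta M_\beta^2=c_1k\sum_\beta M_\beta/\ell_{|J|}\le1 .
$$
Then, for any cellwise constant functions with $|\theta_\beta|\le\frac12$,
$$
A^\theta=\Big(1-\eta\sum_\beta R_\beta\Big)I+\eta\sum_\beta B_\beta^{\theta_\beta}
$$
is a monotone Markov kernel with mean squared displacement at most $k$ from every point. Write $A=A^0$. If $P$ is a correction of size $\eta/4$ with coefficients $\theta_\beta$, then $A+2P=A^{2\theta/\eta}$ is such a kernel.

**The common kernel.** Let $\Gamma=\sum_{q\ge0}2^{-q-1}A^q$. Since $\Gamma=\frac12I+\frac12A\Gamma$,
$$
(I+P)\Gamma=\tfrac12I+\tfrac12(A+2P)\Gamma .
$$
The right side is a monotone Markov kernel. It makes $q$ steps with probability $2^{-q-1}$, each with mean squared displacement at most $k$. By Minkowski's inequality, its mean squared displacement is at most $k\sum_q2^{-q-1}q^2=3k$. ∎

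### A.5 Proof of Theorem 1(a)

Let $\nu_0$ be a barycenter, which we may take on the cube. Put $V=\sum_s\mathcal W_2^2(\nu_s,\nu_0)\le\mathcal U(f^*)/p_{\min}$ and $n=2^k-1$. If $V=0$, use the identity. If $V>2^{-(5n-1)}$, use a constant output, whose error is at most $k$. Otherwise, run Algorithm 1 with the largest power of two $\rho$ such that $\rho^{5n-1}V\le1$.

By Lemma 4, step 3 mixes a monotone kernel with a constant kernel, so it preserves order. In every group, $y$ has law $\bar\lambda/(1+\varepsilon)$. Hence $\mathcal U(f)=0$.

Lemmas 1 and 3 give $\nu_sQ(I+P_s)=\nu_0Q-\xi_s$. Thus $\lambda_s=\nu_0Q\Gamma-\xi_s\Gamma$, and
$$
\varepsilon\le\sum_s\|\xi_s\|_1\le CN^3V/\rho .
$$
The first branch of step 3 has error at most $C/N^2$, and the second has error at most $k$. Therefore
$$
\mathcal R(f)\le C(\rho^{-2n}+\rho^{3n-1}V)\le C\rho^{-2n}\le CV^{\gamma(n)}.\qquad∎
$$

### A.6 Proof of Lemma 5

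Put $r=\kappa\delta$. Let $v_j(t)$ be the mean of $\mathbb E_x(Y_j-t)_+^2$ under $\sigma_j^+$ given $x_j=t$, plus the mean of $\mathbb E_x(t-Y_j)_+^2$ under $\sigma_j^-$ given $x_j=t$. A point $x\in\operatorname{supp}\pi$ lies below the points of $\sigma_j^+$, and above those of $\sigma_j^-$, that share its $j$-th coordinate. Monotonicity and the assumption on $K$ give
$$
\mathbb E_x(Y_j-x_j)^2\le v_j(x_j)\quad(x\in\operatorname{supp}\pi),\qquad \sum_j\int v_j\,d\pi_j\le2kr^2.\tag{5}
$$
This proves the first claim.

For the second claim, expand the product defining $g(Y)$ to get $\int(Kg-g)\,d\pi=\sum_{\emptyset\ne J\subseteq[k]}I_J$, where
$$
I_J=\int\prod_{l\notin J}g_l(x_l)\ \mathbb E_x\prod_{i\in J}\big(g_i(Y_i)-g_i(x_i)\big)\,d\pi(x).
$$
Let $j=\min J$. If $j<k$, the factor with $i=j$ vanishes unless $|Y_j-x_j|>h_j/8$. For $j=1$, Markov's inequality with (5) and (2) therefore gives $|I_J|\le Cr^2/h_1^2=C\kappa^2a$.

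Now let $j\ge2$ and $h=h_{j-1}$. Condition on all coordinates except $x_{j-1}$, and on the offset of $x_{j-1}$ from its nearest center $z_q^h$. Then $x$ is uniform on an increasing chain of $1/(2h)$ points, and $g_{j-1}=(-1)^q$ at the $q$-th point. Couple their outputs so that $Y^1\le Y^2\le\cdots$, and set
$$
\psi_q=\prod_{i\in J}\big(g_i(Y_i^q)-g_i(x_i)\big),\qquad Z=\max_{i\in J}\max_q|Y_i^q-x_i| .
$$
The maximum over $q$ is attained at an end of the chain. By (5), averaging over the conditioning gives $\mathbb EZ^2\le4kr^2$. The chain has even length and each $Y_i^q$ is nondecreasing in $q$, so
$$
\Big|\sum_q(-1)^q\psi_q\Big|\le\sum_q|\psi_{q+1}-\psi_q|\le2^k\sum_{i\in J}\int_{x_i-Z}^{x_i+Z}|g_i'(t)|\,dt.\tag{6}
$$
Moreover, $|I_J|$ is at most $2h$ times the mean of the left side.

If $J=\{k\}$, then $h=a$ and (6) is at most $CZ/\delta$. Hence $|I_J|\le Car/\delta=C\kappa a$.

If $2\le j<k$, then all $\psi_q$ vanish unless $Z>h_j/8\ge a/8$. We have $|g_i'|\le C/a$ for $i<k$, and $\int|g_k'|\le C$. On this event, (6) is thus at most $C(Z/a+1)\le CZ^2/(ah_j)$. By (2),
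$$
|I_J|\le C\,\frac{h_{j-1}r^2}{a\,h_j}=C\kappa^2a .
$$
Summing over $J$ completes the proof. ∎

### A.7 Proof of Theorem 1(b)

**The instance.** Use the laws (3). We have $\|\nabla g\|\le C/\delta$ and $\|\nabla^2g\|\le C/\delta^2$. The supports of $g$ and $\sigma$ are at distance at least $\frac18$, so the map in (3) fixes $\sigma$.

On $\operatorname{supp}\pi$ we have $\nabla g=\pm g_k'(x_k)e_k$. There the map changes only $x_k$, by a diffeomorphism of $\operatorname{supp}\pi_k$ with derivative $1+O(a)$. Hence
$$
\nu_1=(1-w)\sigma+w\pi',\qquad |d\pi'/d\pi-1|\le Ca .
$$
Put $\epsilon=a\delta^2$, $c_0=\int(\omega')^2$, and $G^2=\int\|\nabla g\|^2d\nu_2=c_0/a$. Then $\epsilon G^2=c_0\delta^2=c_0wa$. Taylor's formula gives
$$
\int g\,d(\nu_1-\nu_2)\ge(1-Ca)\,\epsilon G^2.\tag{7}
$$
Taking $(\mathrm{Id}+p_1\epsilon\nabla g)_\#\nu_2$ as a candidate barycenter gives
$$
\mathcal U(f^*)\le p_1(1-p_1)\,\epsilon^2G^2.\tag{8}
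$$

**A small error leaves the gap open.** Suppose that $f$ is order-preserving, $\mathcal U(f)\le\alpha\,\mathcal U(f^*)$, and $\mathcal R(f)\le p_{\min}\kappa^2\delta^2/2$ with $0<\kappa\le1$. Since $\nu_s\ge\sigma/2$, Lemma 5 applies to every $K_s$.

A point drawn from $\sigma$ reaches $\operatorname{supp}g$ with probability at most $64\kappa^2\delta^2$. The first claim of Lemma 5 gives $\int|K_sg-g|\,d\pi\le C\kappa$, so the second claim also holds with $\pi'$ in place of $\pi$. Together these imply
$$
\Big|\int(K_sg-g)\,d\nu_s\Big|\le C\kappa\,\epsilon G^2 .
$$
Write $\lambda_s=\nu_sK_s$. By (7), for every $s\ge2$,
$$
\int g\,d(\lambda_1-\lambda_s)\ge(1-Ca-C\kappa)\,\epsilon G^2.\tag{9}
$$

**Reduced unfairness narrows the gap.** Let $\lambda$ be a barycenter of the $\lambda_s$, and let $s\ge2$ minimize $\mathcal W_2(\lambda_s,\lambda)$. Put $W=\mathcal W_2(\lambda_1,\lambda_s)$. Then
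$$
\mathcal U(f)\ge p_1\mathcal W_2^2(\lambda_1,\lambda)+(1-p_1)\mathcal W_2^2(\lambda_s,\lambda)\ge p_1(1-p_1)W^2,
$$
so (8) gives $W\le\sqrt\alpha\,\epsilon G$. Treating the parts $w\pi$ and $(1-w)\sigma$ of $\nu_s$ separately,
$$
\int\mathbb E_x\|\nabla g(Y)-\nabla g(x)\|^2d\nu_s\le Cw\kappa^2/\delta^2+C\kappa^2\le C\kappa^2G^2 .
$$
Thus $\|\nabla g\|_{L^2(\lambda_s)}\le(1+C\kappa)G$. Taylor's formula along an optimal coupling of $\lambda_s$ and $\lambda_1$ now yields
$$
\int g\,d(\lambda_1-\lambda_s)\le(1+C\kappa)GW+CW^2/\delta^2\le(\sqrt\alpha+C\kappa+Ca)\,\epsilon G^2.\tag{10}
$$

**Conclusion.** By (9) and (10), $1-\sqrt\alpha\le C_0(\kappa+a)$ for some $C_0=C_0(k)\ge1$. This fails for $\kappa=(1-\sqrt\alpha)/(3C_0)$ once $\rho$ is so large that $a\le\kappa$. With $n=4k-5$, every feasible order-preserving $f$ therefore has
$$
\mathcal R(f)\ge c\,p_{\min}(1-\sqrt\alpha)^2\rho^{-2n},\qquad\text{while}\qquad \mathcal U(f^*)\le\epsilon^2G^2=c_0\,\rho^{-(5n-1)} .
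$$
Choose the smallest even $\rho$ with $c_0\rho^{-(5n-1)}\le u$. ∎

### A.8 Proof of Proposition 1

For $i,j\in[5]$, let $B_{ij}$ be the cube of side $10^{-3}$ with lower corner
$$
(i/6,\,j/6,\,0,\dots,0)+2\cdot10^{-3}(i+j)(1,\dots,1).
$$
If $(i,j)\le(i',j')$ and the pairs differ, then all of $B_{ij}$ lies below all of $B_{i'j'}$. Let $\nu_2=\dots=\nu_m$ be uniform on the union of the cubes. Let $\nu_1=(1-\varepsilon)\nu_2+\varepsilon\,\mathrm{Unif}(B_{33})$ with $\varepsilon=\min(\frac12,u/k)$. Then $\mathcal U(f^*)\le u$.

Suppose that nondecreasing maps $T_s$ have error below $p_{\min}/20000$, and fix $s$. Every cube has mass at least $1/50$, so it contains a point $z_{ij}$ that $T_s$ moves by at most $1/20$. Each of the first two coordinates of $T_s(z_{ij})$ is within $0.071<1/12$ of the corresponding coordinate of $(i/6,j/6)$.

Let $V=\{y:y_1,y_2\in[\frac5{12},\frac7{12}]\}$. Every point of $B_{33}$ lies above $z_{31},z_{13}$ and below $z_{35},z_{53}$, so it is mapped into $V$.

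No point of another cube is mapped into $V$. If $i\le2$ and $(i,j)\ne(2,5)$, the cube lies below $z_{25}$, so its image has $y_1<\frac5{12}$. The cube $B_{25}$ lies above $z_{15}$, so its image has $y_2>\frac34$. The cases $i\ge4$, $j\le2$ and $j\ge4$ are symmetric.

Group $s$ therefore has output mass $\nu_s(B_{33})$ in $V$. These masses differ for $s=1$ and $s=2$, so parity fails. ∎

### A.9 Proof of Proposition 2

Take $h$ small with $1/(2h)$ an even integer, and let $g(x)=g^h(x_1)g^h(x_2)$. Let $\nu_2=\dots=\nu_m$ be uniform on the cube, and let $\nu_1=(\mathrm{Id}+h^4\nabla g)_\#\nu_2$. This map is a diffeomorphism of the cube with Jacobian $1+O(h^2)$. As in (7) and (8), $\int g\,d(\nu_1-\nu_2)\ge ch^2$ and $\mathcal U(f^*)\le Ch^6$.

Let $K$ be monotone with mean squared displacement at most $r^2$ under $\nu_2$. Expand $\int(Kg-g)\,d\nu_2$ as in Section A.6. The term $J=\{1,2\}$ is at most $Cr^2/h^2$ in absolute value.

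For $J=\{2\}$, fix a line in direction 1 and use the chains $x_1=z_q^h+o$ with $|o|\le h/2$. Each chain lies above the first quarter of its line and below the last quarter. The argument for (5) then gives $\mathbb EZ^2\le Cr^2$ on average over lines. By (6), the alternating sum is at most $CZ/h$. Integrating against $\omega(o/h)\,do$ bounds this term by $Cr$. The term $J=\{1\}$ is symmetric.

Replacing $\nu_2$ by $\nu_1$ changes $\int(Kg-g)\,d\nu_2$ by at most $Ch^2\cdot r/h\le Cr$. All kernels $K_s$ satisfy the displacement assumption with $r^2=2\mathcal R(f)/p_{\min}$. Exact parity therefore forces $ch^2\le C(r+r^2/h^2)$, so $r\ge ch^2$ and $\mathcal R(f)\ge c\,p_{\min}h^4$. Choose $h$ of order $u^{1/6}$. ∎
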